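# A Sharp Threshold For Stable Convergence Of The Minimal Perturbation Spectral Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares spectral method turns a $k$-parameter differential eigenvalue problem into a rectangular multiparameter eigenvalue problem (RMEP), which is then made square by truncated SVDs. We determine when this process converges, for problems with compact resolvent and bases that are orthonormal in a fixed weak norm, such as the Chebyshev basis. Each equation carries two numbers, $h$ and $\kappa$. If $h<\kappa$ in every equation, the computed eigenvalues converge with the correct multiplicities, even under vanishing data errors. If $h>\kappa$ in one equation and the problem has an isolated eigenvalue, vanishing data errors can create spurious eigenvalues. Failure also occurs with exact data. For a standard two-parameter example, the method converges on $[0,1]$, whereas on $[0,\pi]$ every $(\lambda,\mu)$ solves the truncated problem for all large odd basis sizes. One additional QR factorization per equation removes the threshold, for arbitrary bases. For semidefinite Sturm-Liouville systems with analytic coefficients and polynomial trial spaces, the resulting algorithm finds all eigenvalues up to an explicit resolution limit, with exponentially small errors and no spurious ones.

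**Keywords.** Rectangular multiparameter eigenvalue problems; truncated SVD; least-squares spectral method; spurious eigenvalues; multiparameter Sturm-Liouville equation

**AMS subject classifications.** 65F15, 65L15, 65N35, 47A75

## 1 Introduction

Given bounded operators $A_i,B_{i1},\dots,B_{ik}:X_i\to Y_i$ between Hilbert spaces, the *multiparameter eigenvalue problem* (MEP) asks for $\lambda\in\mathbb C^k$ and $0\ne x_i\in X_i$ such that

$$W_i(\lambda)x_i:=\Big(A_i-\sum_{s=1}^k\lambda_sB_{is}\Big)x_i=0\quad\text{for }1\le i\le k.\tag{1.1}$$

Let $\Sigma_i$ be the set where $W_i(\lambda)$ has a nontrivial kernel. The set of eigenvalues is $\Sigma=\bigcap_i\Sigma_i$.

Restricting each $x_i$ to a subspace of dimension $n_i$ gives an RMEP, which usually has no solution. Han, Zhang and Li [7] replace each block row $[A_i,B_{i1},\dots,B_{ik}]$ by its best rank-$n_i$ approximation. This yields a square MEP, generically with $N=n_1\cdots n_k$ eigen-tuples. They call the method RMEPvTSVD. For $k=1$ it is the algorithm of Ito and Murota [10] for the minimal perturbation problem of [2], and it underlies the solver LSeig of Hashemi and Nakatsukasa [8].

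This paper asks whether the computed eigenvalues converge to those of (1.1), and how many of the $N$ are accurate.

### 1.1 Sources and earlier work

The main source of (1.1) in [7] is the multiparameter Sturm-Liouville equation

$$u_i''+\Big(f_i+\sum_{s=1}^k\lambda_sp_{is}\Big)u_i=0,\qquad u_i(a_i)=u_i(b_i)=0,\qquad 1\le i\le k,\tag{1.2}$$

with real continuous coefficients. It includes Mathieu's system for an elliptic membrane.

The theory in [7, 10] concerns matrices of fixed size, and convergence is supported in [7] by experiments. In [8] it is argued that the method converges as fast as the basis approximates the solution, because the residual is minimized. A small residual, however, gives a small error only if the truncated problem is stable. Hashemi, Nakatsukasa and Trefethen [9] report spurious modes for related rectangular methods and leave guarantees to future work. We know of no convergence theorem for the eigenvalues computed by RMEPvTSVD or LSeig.

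The classical theory of projection methods [11, 13] applies once the test space is under control. Here the SVD chooses the test space, and controlling that choice is the main task.

For the second derivative, polynomial spectral methods are known to resolve about $2/\pi$ of the eigenvalues [16], and the fraction $(2/\pi)^2$ is observed on a square in [17]. See [3] for recent work on the spectra of tau methods.

### 1.2 Contributions

Throughout, $A_i$ is invertible, $B_{is}$ is compact, and the trial spaces are asymptotically dense. Our results are as follows.

1. For bases orthonormal in a fixed weak norm, we find the threshold for stable convergence of RMEPvTSVD (Theorem 4.1). If (1.1) has an isolated eigenvalue, only the case of equality is left undecided.

2. For (1.2) in the Chebyshev basis, without row projection or with the projection of [7] and constant $f_i$, the threshold involves an explicit Hankel norm (Theorem 5.1). Every such problem with an isolated eigenvalue crosses the threshold under a mere rescaling of $\lambda$ (Corollary 5.1).

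3. The Sturm-Liouville example of [7] converges on intervals of length at most $2.5$. On $[0,\pi]$, with exact data, it gives identically singular pencils for all large odd basis sizes (Theorem 5.2).

4. A balanced version of RMEPvTSVD is independent of the basis and converges with no threshold condition (Theorem 6.1).

5. For (1.2) with analytic coefficients, a semidefinite determinant and polynomial trial spaces, the balanced method matches exact and computed eigenvalues one-to-one up to a resolution limit of order $n^2$, with exponentially small errors (Theorem 7.1). In the example of [7], this covers a fraction of the $N$ eigenvalues arbitrarily close to $4/\pi^2$.

### 1.3 Organization and notation

Section 2 reviews the method, and section 3 reduces convergence to a property of the test spaces. Section 4 establishes the threshold, which section 5 evaluates for (1.2). Section 6 presents the balanced algorithm, and section 7 counts its accurate eigenvalues. Section 8 concludes. Appendix A defines multiplicities.

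We write $P_U$ for the orthogonal projector onto $U$, $\sigma_j$ for the $j$th largest singular value, and $\mathbb P_d$ for the polynomials of degree at most $d$. The Chebyshev and orthonormal Legendre polynomials on the interval at hand are $T_j$ and $\widehat P_j$. The constants $C,c>0$ do not depend on the basis size and may change from line to line. Limits are taken as $\min_i n_i\to\infty$.

## 2 RMEPvTSVD as a discretization, a review

Each equation is discretized separately, so we drop the index $i$ when possible. We always assume the following.

**(A1)** $A:X\to Y$ is an isomorphism, and each $B_s:X\to Y$ is compact.

**(A2)** The trial spaces $X_n\subset X$ have dimension $n$, and $\operatorname{dist}(x,X_n)\to0$ for every $x\in X$.

Set $V_n=AX_n$ and $Q_n=P_{V_n}$, so that $Q_n\to I$ strongly. The rows may be compressed by any orthogonal projector $\Pi_n$ whose range contains $V_n$. Then $\Pi_n\to I$ strongly as well. In [8], $\Pi_n=I$.

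A basis defines the inner product on $X_n$ in which it is orthonormal. With this inner product, the data of the RMEP are

$$M_n=[A_n,B_{1,n},\dots,B_{k,n}],\qquad A_n=A|_{X_n},\quad B_{s,n}=\Pi_nB_s|_{X_n}.\tag{2.1}$$

Let $U_n$ be the span of the first $n$ left singular vectors of $M_n$. Since $\operatorname{rank}M_n\ge n$, it lies in the range of $\Pi_n$. Up to a nonsingular factor, the equation solved by RMEPvTSVD is

$$P_{U_n}W(\lambda)x=0,\qquad 0\ne x\in X_n.\tag{2.2}$$

We call $\lambda$ a *computed eigenvalue* if (2.2) is solvable for all $k$ equations.

A *data error* is a perturbation $\Delta_n=[\Delta_{0,n},\dots,\Delta_{k,n}]$ of $M_n$. It enters the SVD, and it replaces $W(\lambda)$ in (2.2) by $\Pi_nW(\lambda)+\Delta_n(\lambda)$, where $\Delta_n(\lambda)=\Delta_{0,n}-\sum_s\lambda_s\Delta_{s,n}$.

**Definition 2.1.** The computed eigenvalues *converge* if the following holds for every bounded open $\Omega\subset\mathbb C^k$ with $\partial\Omega\cap\Sigma=\emptyset$. For all large sizes, $\partial\Omega$ contains no computed eigenvalue, and $\Omega$ contains equally many computed and exact eigenvalues, counted with multiplicity. The method *converges stably* if this holds for all data errors with $\|\Delta_n\|\to0$.

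In sections 4 and 5 we also assume a normalization of the basis.

**(A3)** $X$ is densely and compactly embedded in a Hilbert space $Z$, each $B_s$ extends boundedly to $Z$, and the basis of $X_n$ is orthonormal in $Z$.

For (1.2) we take $X=H^2(a,b)$, $Y=L^2(a,b)\oplus\mathbb C^2$, $X_n=\mathbb P_{n-1}$, and

$$Au=(u''+fu,\ u(a),\ u(b)),\qquad B_su=(-p_su,0,0).$$

Then (A1) says that $u''+fu=0$ has no nonzero Dirichlet solution. The Chebyshev basis satisfies (A3) with $\|\sum_jc_jT_j\|_Z^2=\sum_j|c_j|^2$, and the Legendre basis satisfies it with $Z=L^2$.

## 3 Convergence from the test spaces

An eigenvalue $\lambda$ is *simple* if $\ker W_i(\lambda)$ and $\ker W_i(\lambda)^*$ are spanned by single vectors $x_i$ and $z_i$, and the matrix $[\langle B_{is}x_i,z_i\rangle]_{i,s}$ is nonsingular. The next theorem adapts standard arguments [11, 13] to several parameters.

**Theorem 3.1.** *Assume (A1) and (A2). Suppose that, for every equation,*

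$$\|P_{U_n}-Q_n\|\to0,\tag{3.1}$$

$$\|\Delta_{s,n}x\|\le\epsilon_n\|Ax\|\quad(x\in X_n,\ 0\le s\le k),\qquad\epsilon_n\to0.\tag{3.2}$$

*Then the computed eigenvalues converge. If the data are exact and $\lambda$ is simple, the corresponding computed eigen-tuple, suitably normalized, satisfies*

$$\|\tilde x_i-x_i\|\le C\varepsilon,\qquad|\tilde\lambda-\lambda|\le C\varepsilon\varepsilon^*,$$

*where $\varepsilon=\max_i\operatorname{dist}(x_i,X_{i,n_i})$ and $\varepsilon^*=\max_i\operatorname{dist}(z_i,U_{i,n_i})$ both tend to zero.*

*Proof.* For large $n$, let $R_n=(P_{U_n}|_{V_n})^{-1}P_{U_n}$ be the projector onto $V_n$ along $U_n^\perp$. By (3.1), $\|R_n-Q_n\|\to0$. In terms of $y=Ax$, the computed equation is

$$\Big(I-\sum_s\lambda_sR_n\Pi_nB_sA^{-1}+R_n\Delta_n(\lambda)A^{-1}Q_n\Big)y=0,\qquad y\in Y,\tag{3.3}$$

because every solution of (3.3) lies in $V_n$. Since $B_sA^{-1}$ is compact, this operator tends to $W(\lambda)A^{-1}$ in norm, locally uniformly in $\lambda$. Lemma A.1 gives convergence.

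For the estimates, adjoin to the $k$ equations (3.3) the normalizations $\langle y_i-Ax_i,Ax_i\rangle=0$. This system converges to the exact one in $C^1$ on bounded sets. At the exact solution, the derivative of the exact system is Fredholm of index zero. It is injective by simplicity, and hence invertible. The exact solution leaves the defects $(I-R_n)Ax_i=O(\varepsilon)$. By the inverse function theorem, there is a computed solution within $O(\varepsilon)$ of it.

The residual $W_i(\tilde\lambda)\tilde x_i$ is then $O(\varepsilon)$ and orthogonal to the test space. Pairing it with $z_i$ gives

$$\sum_s(\lambda_s-\tilde\lambda_s)\langle B_{is}\tilde x_i,z_i\rangle=O(\varepsilon\varepsilon^*)\quad\text{for }1\le i\le k.$$

The coefficient matrix has a nonsingular limit, which finishes the proof. ∎

## 4 When does RMEPvTSVD converge?

Assume (A1)–(A3), and take adjoints with respect to $Z$ and $Y$. The operator $K=A^{-1}:Y\to Z$ is compact and injective with dense range, and $A^*=(K^*)^{-1}$. Hence

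$$G=AA^*+\sum_sB_sB_s^*$$

is positive definite and has compact resolvent. Write $M^*y=(A^*y,B_1^*y,\dots,B_k^*y)$ and define

$$\kappa=\lambda_{\min}(G)^{1/2}=\min_{\|y\|=1}\|M^*y\|,\qquad h_n=\|(I-Q_n)M_n\|,\qquad h=\limsup_n h_n.\tag{4.1}$$

Thus $\kappa$ is the smallest singular value of the continuous problem. The number $h_n$ measures the extra rows created at the end of the basis. It need not tend to zero, because $B_s$ need not be compact on $Z$. When the extra rows outweigh a row of the continuous problem, the SVD discards the wrong one.

### 4.1 Two lemmas

Let $G_n=M_nM_n^*$, and let $P_n$ be the $Z$-orthogonal projector onto $X_n$. Then $B_{s,n}^*=P_nB_s^*\Pi_n\to B_s^*$ and $B_{s,n}B_{s,n}^*\to B_sB_s^*$ strongly.

**Lemma 4.1.**

(a) *$Q_n=Q_nK^*A_n^*$.*

(b) *If $v_n\in V_n$ and $\|A_n^*v_n\|$ is bounded, then a subsequence converges in norm to some $v\in D(A^*)$. Along it, $\|M^*v\|\le\liminf\|M_n^*v_n\|$.*

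(c) *If $Gw=\mu w$, there are $w_n\to w$ with $(G_n-\mu)w_n\to0$.*

*Proof.* For $x\in X_n$ and $y\in Y$,

$$\langle Ax,y\rangle=\langle KAx,A_n^*y\rangle_Z=\langle Ax,K^*A_n^*y\rangle.$$

This is (a).

For (b), pass to a subsequence with $A_n^*v_n\rightharpoonup z$. By (a) and compactness, $v_n\to v:=K^*z$, and $A^*v=z$. The inequality follows from weak lower semicontinuity and $B_{s,n}^*v_n\to B_s^*v$.

For (c), note that $x=A^*w\in X$. Choose $x_n\in X_n$ with $x_n\to x$ in $X$, and set $w_n=Q_nK^*x_n$. Then $w_n\to w$ and $A_n^*w_n=x_n$. So $A_nA_n^*w_n\to AA^*w$, and $G_nw_n\to Gw$. ∎

**Lemma 4.2.** *Let $M$ be a matrix of rank at least $n$ with more than $n$ columns, let $\widehat M$ be a rank-$n$ truncated SVD of $M$, and let $\xi$ be a unit vector. There is $M'$ with $\|M'-M\|_F\le2\|\widehat M\xi\|$ such that a rank-$n$ truncated SVD of $M'$ annihilates $\xi$.*

*Proof.* Write $\xi=\xi_1\sin\theta+\xi_2\cos\theta$, with $0\le\theta\le\pi/2$ and unit vectors $\xi_1\perp\ker\widehat M$, $\xi_2\in\ker\widehat M$. Let $O$ be the rotation in their plane that takes $\xi$ to $\xi_2$. Then $M'=MO$ has the truncation $\widehat MO$, which annihilates $\xi$. Since $\|M\xi_2\|\le\|M\xi_1\|$,

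$$\|M'-M\|_F^2=(2-2\cos\theta)\big(\|M\xi_1\|^2+\|M\xi_2\|^2\big)\le4\sin^2\theta\,\|M\xi_1\|^2=4\|\widehat M\xi\|^2.\qquad∎$$

If $\sigma_n=\sigma_{n+1}$, adding an arbitrarily small positive multiple of $\widehat MO$ to $M'$ makes the truncation unique.

### 4.2 The threshold

**Theorem 4.1.** *Assume (A1)–(A3) for every equation.*

(a) *If $h<\kappa$ for every equation, then (3.1) holds and RMEPvTSVD converges stably.*

(b) *Suppose $h>\kappa$ for the $i$th equation. Along a sequence of sizes, every $\lambda\in\bigcap_{j\ne i}\Sigma_j$ (every $\lambda\in\mathbb C$ if $k=1$) is a computed eigenvalue for suitable data errors tending to zero. If $\Sigma$ has an isolated point, RMEPvTSVD does not converge stably.*

*Proof.* (a) Take exact data first. Since $Q_nM_n$ has rank at most $n$, we have $\sigma_{n+1}(M_n)\le h_n$. The projector $E_n=I-P_{U_n}$ therefore commutes with $G_n$ and satisfies $\|M_n^*E_n\|\le h_n$. For $w$, $\mu$ and $w_n$ as in Lemma 4.1(c),

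$$(\mu-h_n^2)\|E_nw_n\|\le\|(G_n-\mu)w_n\|\to0.$$

As $\mu\ge\kappa^2>h^2$, it follows that $E_nw\to0$. The eigenvectors of $G$ are complete, so $E_n\to0$ strongly. By Lemma 4.1(a) and compactness of $K^*$,

$$\|Q_nE_n\|^2=\|E_nQ_nK^*A_n^*E_n\|\le h_n\|E_nQ_nK^*\|\to0.$$

This is (3.1), because $\dim U_n=\dim V_n$.

Lemma 4.1(b) gives $\liminf\sigma_n(M_n)\ge\kappa$. So $\sigma_n-\sigma_{n+1}$ stays away from zero, and by Wedin's theorem [15] a data error changes $P_{U_n}$ by $O(\|\Delta_n\|)$. Thus (3.1) persists. Condition (3.2) follows from $\|x\|_Z\le\|K\|\|Ax\|$, and Theorem 3.1 applies.

(b) Pass to a subsequence with $h_n\to h$. Let $\mathcal E=\ker(G-\kappa^2)$ and $r=\dim\mathcal E$, and let $\kappa_+^2$ be the next eigenvalue of $G$. Fix $\rho$ with $\kappa<\rho<\min(h,\kappa_+)$. Choose unit vectors $e_n\perp V_n$ with $\|M_n^*e_n\|=h_n$. Then $A_n^*e_n=0$ and $e_n\rightharpoonup0$.

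We claim that, for large $n$, $\|M_n^*y\|>\rho$ for all unit vectors $y\in(V_n\cap\mathcal E^\perp)\oplus\mathbb Ce_n$. Suppose that unit vectors $y_n=v_n+c_ne_n$ violate this. By Lemma 4.1(b), we may assume $v_n\to v\in\mathcal E^\perp$ and $c_n\to c$, with $\|v\|^2+|c|^2=1$. The cross term $\sum_s\langle B_{s,n}B_{s,n}^*v_n,e_n\rangle$ tends to zero. Therefore

$$\rho^2\ge\|M^*v\|^2+h^2|c|^2\ge\kappa_+^2\|v\|^2+h^2|c|^2>\rho^2,$$

a contradiction.

The claim implies $\sigma_{n-r+1}(M_n)>\rho$. Let $U_n'$ be the span of the first $n-r+1$ left singular vectors. Since $G_n\ge\rho^2>\kappa^2$ on $U_n'$, Lemma 4.1(c) gives $P_{U_n'}|_{\mathcal E}\to0$. Choose a unit vector $y_n\in\mathcal E$ orthogonal to the other $r-1$ singular vectors in $U_n$. Then $P_{U_n}y_n\to0$. It follows that, for every $\lambda$,

$$\min_{0\ne x\in X_n}\frac{\|P_{U_n}W(\lambda)x\|}{\|x\|_Z}\to0.\tag{4.2}$$

Indeed, if $W(\lambda)$ has a null vector, approximate it from $X_n$. Otherwise $W(\lambda)$ is invertible, and we approximate $W(\lambda)^{-1}y_n$, which ranges over a compact subset of $X\setminus\{0\}$.

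If $\lambda\in\Sigma_j$, the first of these arguments gives (4.2) for the $j$th equation too. Now apply Lemma 4.2 to each equation, with $\xi$ proportional to $(x,-\lambda_1x,\dots,-\lambda_kx)$. This makes $\lambda$ a computed eigenvalue.

Finally, near an isolated point of $\Sigma$, the set $\bigcap_{j\ne i}\Sigma_j$ is defined by $k-1$ holomorphic equations (Appendix A). It has positive dimension there, so it contains a point outside $\Sigma$. Definition 2.1 fails on a small ball about that point. ∎

## 5 The threshold for the Sturm-Liouville equation

Consider (1.2) in the Chebyshev basis. Let $\ell=(b-a)/2$, and regard the coefficients as functions of the rescaled variable $x\in[-1,1]$. We treat two choices of $\Pi_n$:

- **(I)** $\Pi_n=I$, as in [8];
- **(II)** $f$ is constant and $\Pi_n$ has range $\mathbb P_{n-1}\oplus\mathbb C^2$.

In [7] the differential rows are projected onto the $Q$-factor of $[T_j''+fT_j]_{j<n}$. For constant $f\ne0$ this is (II). For $f=0$ the factor is not unique, and (II) is its completion to $\mathbb P_{n-1}$. If all coefficients are constant, (I) and (II) give the same data.

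Put $Y_n=\mathbb P_{n-3}\oplus\mathbb C^2$. For $u\in X_n$ we have $(I-P_{Y_n})Au=(I-P_{Y_n})(fu,0,0)$, and the map $Au\mapsto fu$ is compact. Since $\dim Y_n=n$,

$$\|Q_n-P_{Y_n}\|\to0.\tag{5.1}$$

### 5.1 Formulas for $h$ and $\kappa$

For $r\ge0$ define

$$\begin{aligned}c_r(p)&=\sqrt{\frac{\ell}{2\pi}}\int_0^\pi p(\cos\theta)\sqrt{\sin\theta}\,\cos\Big(\big(r-\tfrac12\big)\theta-\tfrac\pi4\Big)\,d\theta\\&=\frac{\sqrt\ell}{4\sqrt\pi}\int_{-\pi}^{\pi}p(\cos\theta)\,e^{\mathrm i(r-1)\theta}\sqrt{1-e^{2\mathrm i\theta}}\,d\theta.\end{aligned}\tag{5.2}$$

Let $H(p)=[c_{i+j}(p)]$ be the Hankel matrix with columns $j\ge0$. Its rows are $i\ge0$ in case (I) and $i\in\{0,1\}$ in case (II).

**Theorem 5.1.** *In cases (I) and (II), $h_n\to h=\|[H(p_1),\dots,H(p_k)]\|$. For constant $p_s$, this gives $h^2=\frac{\pi\ell}{4}\sum_sp_s^2$.*

*Proof.* We have $(I-Q_n)A_n=0$, and the blocks $B_{s,n}$ are uniformly bounded. By (5.1),

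$$h_n=\|[H_n(p_1),\dots,H_n(p_k)]\|+o(1),\qquad H_n(p)_{ij}=\langle pT_{n-1-j},\widehat P_{n-2+i}\rangle.$$

On $[-1,1]$, the difference

$$\sqrt{\sin\theta}\,\widehat P_d(\cos\theta)-\sqrt{2/\pi}\,\cos\big((d+\tfrac12)\theta-\tfrac\pi4\big)$$

is uniformly bounded and tends to zero for $0<\theta<\pi$ [14, Theorems 7.3.3 and 8.21.2]. The Riemann-Lebesgue lemma then gives $H_n(p)_{ij}\to c_{i+j}(p)$.

If $p$ is a polynomial, all entries with $i+j>\deg p+1$ vanish, so the convergence holds in norm. In general, $H_n(p)$ and its entrywise limit have norm at most $C\|p\|_\infty$. Uniform approximation by polynomials proves the first claim. For $p=1$, the only nonzero value in (5.2) is $c_1=\sqrt{\pi\ell}/2$, which proves the second. ∎

Multiplying all $p_{is}$ by $\beta>0$ only divides the eigenvalues by $\beta$. Its effect on the method is quite different.

**Corollary 5.1.** *Suppose (1.2) satisfies (A1) and has an isolated eigenvalue. In cases (I) and (II) there is $\beta_*\in(0,\infty)$ such that RMEPvTSVD, applied with the coefficients $\beta p_{is}$, converges stably for $0<\beta<\beta_*$ and does not for $\beta>\beta_*$.*

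*Proof.* In each equation some $p=p_s$ is nonzero. By Beurling's theorem [5], the polynomial multiples of the outer function $\sqrt{1-z^2}$ are dense in the Hardy space of the disc. If all $c_r(p)$ vanished, the even function $p(\cos\theta)$ would therefore vanish. So $h>0$.

Scaling replaces $h$ by $\beta h$, while

$$\kappa(\beta)^2/\beta^2=\min_{\|y\|=1}\Big(\beta^{-2}\|A^*y\|^2+\sum_s\|B_s^*y\|^2\Big).$$

This is continuous and strictly decreasing in $\beta$, and it tends to $\infty$ as $\beta\to0$. It tends to $0$ as $\beta\to\infty$, because $D(A^*)$ is dense and $B_s^*(0,1,0)=0$. So each equation has exactly one crossing point. Take the smallest and apply Theorem 4.1. ∎

In the next lemma and its applications, integrals, derivatives and norms of $g$ refer to $[-1,1]$. Let

$$\mathcal N(\phi)=\sum_{j\ge0}\Big|\int\phi T_j\Big|^2=\frac\pi2\int|\phi|^2\sqrt{1-x^2}+\frac12\Big|\int\phi\Big|^2 .$$

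By the Cauchy-Schwarz inequality, $(\int|\phi|)^2\le2\mathcal N(\phi)$.

**Lemma 5.1.** *Let $f=0$. Then $D(A^*)$ consists of the vectors $y=(g,-g'(-1)/\ell,\ g'(1)/\ell)$ with $g(\pm1)=0$ and $\mathcal N(g'')<\infty$. With $m_j=\int g''T_j$,*

$$\frac{\|M^*y\|^2}{\|y\|^2}=\frac{\mathcal N(g'')+\ell^4\sum_s\mathcal N(p_sg)}{\ell^3\|g\|^2+\frac12(|m_0|^2+|m_1|^2)}.\tag{5.3}$$

*Proof.* For $y=(g,\alpha_-,\alpha_+)$,

$$\langle Au,y\rangle=\ell^{-1}\int u''\bar g+u(-1)\bar\alpha_-+u(1)\bar\alpha_+.$$

This functional is bounded on $Z$ exactly when it equals $\ell^{-1}\int u\bar\phi$ with $\mathcal N(\phi)<\infty$. Integration by parts gives $g''=\phi$ and the stated boundary conditions. Hence $\|A^*y\|^2=\ell^{-2}\mathcal N(g'')$ and $\|B_s^*y\|^2=\ell^2\mathcal N(p_sg)$. To compute $\|y\|^2$, use $m_0=g'(1)-g'(-1)$ and $m_1=g'(1)+g'(-1)$. ∎

Our test function will be the odd function $g_0$ with $g_0'=\frac\pi4-\sqrt{1-x^2}$. It vanishes at $0$ and $\pm1$, and its only nonzero moment is $m_1=\pi/2$. By Poincaré's inequality,

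$$\|g_0\|^2\le\pi^{-2}\|g_0'\|^2=\pi^{-2}\big(\tfrac43-\tfrac{\pi^2}8\big)<0.0101.\tag{5.4}$$

### 5.2 Examples

Consider the Dirichlet problem

$$u_1''+(\lambda-\mu)u_1=0,\qquad u_2''+(\lambda+\mu)u_2=0\qquad\text{on }[0,L].\tag{5.5}$$

For $L=1$ this is [7, Example 6.1].

**Theorem 5.2.** *Apply RMEPvTSVD to (5.5) in the Chebyshev basis, in case (I) or (II).*

(a) *It converges stably if $L\le2.5$.*

(b) *It does not converge stably if $2.6\le L\le8$.*

(c) *If $L=\pi$ and $n_1,n_2$ are odd and sufficiently large, then with exact data every $(\lambda,\mu)\in\mathbb C^2$ is a computed eigenvalue.*

*Proof.* In both equations $\ell=L/2$, $\sum_sp_s^2=2$ and $h^2=\pi\ell/2$. By (5.3), $\|M^*y\|^2-h^2\|y\|^2$ has the sign of

$$F(g)=\mathcal N(g'')+2\ell^4b(g)-\frac{\pi\ell}4\big(|m_0|^2+|m_1|^2\big),$$

where

$$b(g)=\frac\pi2\int|g|^2\Big(\sqrt{1-x^2}-\frac12\Big)+\frac12\Big|\int g\Big|^2.$$

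The weight in $b(g)$ is negative only for $|x|>\sqrt3/2$. Also $|g(x)|\le(1-|x|)\int|g''|$, so $|g(x)|^2\le2(1-|x|)^2\mathcal N(g'')$. As $\frac\pi3(1-\sqrt3/2)^3<0.00252$, we obtain

$$b(g)\ge\tfrac12\Big|\int g\Big|^2-0.00252\,\mathcal N(g'').\tag{5.6}$$

(a) By (5.6), $F(g)\ge(1-0.00504\,\ell^4-\pi\ell/4)\,\mathcal N(g'')$. The factor is positive for $\ell\le1.25$, so $\kappa>h$.

(b) Since $b(g_0)\le\frac\pi4\|g_0\|^2$, (5.4) gives

$$F(g_0)\le\tfrac{\pi^2}4\big(1-\pi\ell/4+0.0065\,\ell^4\big).$$

The right side is convex in $\ell$ and negative at $\ell=1.3$ and $\ell=4$. So $\kappa<h$ between these values.

(c) Here $\ell=\pi/2$. Reflection splits all spaces and operators into even and odd parts. The range of $M_n$ has dimension $n+2$. We show that both discarded directions are odd.

*Step 1: the even part is below the threshold.* For even $g$ we have $m_1=0$ and $\int g=(m_2-m_0)/4$. By (5.6),

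$$F(g)\ge0.969\,\mathcal N(g'')+0.38\,|m_0-m_2|^2-\tfrac{\pi^2}8|m_0|^2.$$

Now $0.969|m_2|^2+0.38|m_0-m_2|^2\ge0.272|m_0|^2$, and $0.969+0.272>\pi^2/8$. Hence $F(g)>0$ for every even $g\ne0$. By Lemma 4.1(b), there is $c>0$ such that, for large $n$,

$$\|M_n^*v\|^2\ge(h^2+c)\|v\|^2\quad\text{for all even }v\in V_n.\tag{5.7}$$

On the other hand, let $y_0$ correspond to $g_0$, and put $v_0=Q_ny_0$. This vector is odd, and $A_n^*v_0=P_nA^*y_0$. Since $F(g_0)<0$, for large $n$ and small $c$,

$$\|M_n^*v_0\|^2\le(h^2-c)\|v_0\|^2.\tag{5.8}$$

*Step 2: the two extra rows.* The complement of $V_n=Y_n$ in the range is spanned by $w_d=(\widehat P_d,0,0)$, $d\in\{n-2,n-1\}$. Comparing leading coefficients gives

$$\mu_d:=\|M_n^*w_d\|^2=2\langle T_d,\widehat P_d\rangle^2=\frac{\ell\,16^d}{(2d+1)\binom{2d}d^2},\qquad\frac{\mu_{d+1}}{\mu_d}=1+\frac1{(2d+1)(2d+3)}.$$

Thus $\mu_d\uparrow h^2$, and $\mu_{n-1}-\mu_{n-2}\ge cn^{-2}$.

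*Step 3: their coupling to $V_n$.* For $v\in V_n$, Lemma 4.1(a) gives

$$|\langle v,(T_d,0,0)\rangle|\le\|A_n^*v\|\,\big\|K\big(T_d-\langle T_d,\widehat P_d\rangle\widehat P_d,0,0\big)\big\|_Z\le Cn^{-3/2}\|A_n^*v\|.$$

The last step uses $\|\cdot\|_Z\le C\|\cdot\|_\infty$. It also uses the three-term integration formulas, by which $T_d$ and $\widehat P_d$ have second antiderivatives of size $O(d^{-2})$ and $O(d^{-3/2})$. So, for every $\eta>0$ and $\alpha\in\mathbb C$,

$$\Big|\,\|M_n^*(v+\alpha w_d)\|^2-\|M_n^*v\|^2-\mu_d|\alpha|^2\Big|\le\eta\|M_n^*v\|^2+C_\eta n^{-3}|\alpha|^2.\tag{5.9}$$

*Step 4: the count.* Fix a small $\eta$ and let $n$ be odd, so that $w_{n-1}$ is even and $w_{n-2}$ is odd. By (5.7) and (5.9), every squared singular value of the even part is at least $\mu_{n-1}-Cn^{-3}$. By (5.8) and (5.9) on $\operatorname{span}(v_0,w_{n-2})$, the odd part has two squared singular values at most $\mu_{n-2}+Cn^{-3}$. By Step 2, for large $n$ both discarded directions are odd.

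The odd part of $U_n$ therefore has dimension one less than the odd part of $X_n$. Hence (2.2) has a nonzero odd solution for every $(\lambda,\mu)$. ∎

The same proof applies to $u''+\sqrt2\,\lambda u=0$ on $[0,\pi]$. So the truncated pencil can be singular even for $k=1$, contrary to a remark in [7, section 2].

**Example 5.1.** The radial equation of Mathieu's system [7, Example 6.2] has $p_1=-1$ and $p_2=2\cosh2t$ on $[0,\xi_0]$. For the ellipse with semi-axes $4$ and $3$, $\xi_0=\frac12\log7$ and $\ell=\xi_0/2$.

The weight defining $c_1$ in (5.2) is positive and symmetric. Jensen's inequality gives

$$h^2\ge c_1(p_1)^2+c_1(p_2)^2\ge\tfrac{\pi\ell}4(1+4\cosh^2\xi_0)>3.8.$$

Using $g_0$ in (5.3), together with $\mathcal N(\phi)\le(1+\frac\pi2)\|\phi\|^2$, gives

$$\kappa^2\le2+0.022\,\ell^4\max(p_1^2+p_2^2)<2.1.$$

So RMEPvTSVD does not converge stably for this membrane.

**Example 5.2.** Orthonormalizing the basis in $L^2$ does not help. Take $u''+\lambda u=0$ on $[-\ell,\ell]$ with $\ell>1$, the Legendre basis, and $n\ge5$. Then $G_nw_d=w_d$ for $d=n-2,n-1$. For $g=\ell^2-t^2$ and $y=(g,-2\ell,-2\ell)\in V_n$, we have $A_n^*y=-2$. With norms on $[-\ell,\ell]$,

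$$\frac{\|M_n^*y\|^2}{\|y\|^2}=\frac{\|g\|^2+8\ell}{\|g\|^2+8\ell^2}<1.$$

The last left singular vector is therefore orthogonal to both $w_d$, so it equals $Au$ for some $u\in X_n$. It is discarded. Thus, with exact data, $\lambda=0$ is a spurious computed eigenvalue for every $n\ge5$.

## 6 A balanced algorithm

The threshold arises because $B_s$ is not compact in the norm set by the basis. Algorithm 6.1 uses a norm determined by the equation itself. Normalizations of this type are familiar from the balancing of pencils [12].

---

**Algorithm 6.1.** Balanced RMEPvTSVD

**Input:** the blocks (2.1) of each equation, in any basis.

**Output:** the eigen-tuples of a square MEP of sizes $n_1,\dots,n_k$.

1. For each equation, compute the triangular factor $R$ in the QR factorization of the vertical stack of $A_n,B_{1,n},\dots,B_{k,n}$.
2. Apply RMEPvTSVD to the block rows $[A_nR^{-1},B_{1,n}R^{-1},\dots,B_{k,n}R^{-1}]$.
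3. Multiply each computed eigenvector by the corresponding $R^{-1}$.

---

This is still a minimal perturbation method. It minimizes $\sum_s\|E_sR^{-1}\|_F^2$ over the perturbations $[E_0,\dots,E_k]$ that reduce the rank of $M_n$ to $n$.

**Theorem 6.1.** *Assume only (A1) and (A2). Apart from ties in the SVD, Algorithm 6.1 does not depend on the bases of the trial spaces. For all data errors satisfying (3.2), its test spaces satisfy (3.1), and the conclusions of Theorem 3.1 hold. Under (A3) it converges stably.*

*Proof.* Step 1 makes the basis orthonormal in the norm

$$|x|^2=\|(A_n+\Delta_{0,n})x\|^2+\sum_s\|(B_{s,n}+\Delta_{s,n})x\|^2.$$

This norm does not refer to a basis, which proves the first claim.

For large $n$ we have $\frac12\|Ax\|\le|x|\le C\|Ax\|$. By compactness, $\eta_n=\max_s\|(I-Q_n)B_sA^{-1}\|\to0$. Since $\Pi_n$ commutes with $Q_n$, the balanced data satisfy

$$\sigma_{n+1}\le\|(I-Q_n)(M_n+\Delta_n)\|\le C(\eta_n+\epsilon_n).$$

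Hence, for $x\in X_n$,

$$\|(I-P_{U_n})Ax\|\le\sigma_{n+1}|x|+\epsilon_n\|Ax\|\le C(\eta_n+\epsilon_n)\|Ax\|.$$

This is (3.1). Under (A3), $\|\Delta_n\|\to0$ implies (3.2). ∎

**Remark 6.1.** Theorem 6.1 needs neither self-adjointness nor definiteness. It also covers partial differential equations, for example $Au=(\Delta u,u|_{\partial D})$ from $H^2(D)$ to $L^2(D)\oplus H^{3/2}(\partial D)$ on a smooth bounded domain $D$, with $B_s$ of lower order.

## 7 How many computed eigenvalues are accurate?

Theorem 3.1 treats a fixed set of eigenvalues, whereas the method returns $N$ of them. We now let the set grow with $n$. Consider (1.2) with $n_i=n$, trial spaces $\mathbb P_{n-1}$ and exact data, under the following assumption.

**(A4)** The coefficients are real analytic on the closed intervals. The determinant $\mathcal D(t)=\det[p_{is}(t_i)]$ does not change sign on $\prod_i[a_i,b_i]$ and is not identically zero.

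Both (5.5) and Mathieu's system satisfy (A4). For $0<\delta<1$, define the *resolved region*

$$\mathcal R_n(\delta)=\Big\{\lambda\in\mathbb C^k:\ |\lambda|\le n^2/\delta,\quad(t-a_i)(b_i-t)\operatorname{Re}\sum_s\lambda_sp_{is}(t)\le(1-\delta)n^2\ \text{ for all }i\text{ and }t\in[a_i,b_i]\Big\}.$$

### 7.1 Residual estimates

Let $S$ be the projector in $L^2$ onto the Legendre degrees $j\ge n-2$. The first lemma uses exponential weights in the manner of Combes and Thomas [4].

**Lemma 7.1.** *Let $q$ be analytic with $|q|\le C_0n^2$ on a fixed complex neighborhood of $[-1,1]$, and let $(1-x^2)\operatorname{Re}q\le(1-\delta)n^2$ on $[-1,1]$. There are $\epsilon_0,c>0$, depending only on $C_0$, $\delta$ and the neighborhood, with the following property for large $n$. If $u\in H^2$, $0\le\tau\le1$, and*

$$u''+qu=\tau S(qu)+e,\qquad Se=0,\qquad\|e\|\le\epsilon_0\|S(qu)\|,\tag{7.1}$$

*then $\|S(qu)\|\le e^{-cn}\|u\|$.*

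*Proof.* Identify functions with their sequences of Legendre coefficients. Put $g=u''$, so that $\|g\|\le Cn^2\|u\|$. Let $m=\lceil(1-\delta/4)n\rceil$, and define diagonal operators by

$$\Lambda_j=\frac1{\max(j,m)},\qquad\omega_j=\exp\big(\gamma\,(\min(j,n-2)-m)_+\big),$$

where $\gamma>0$ is small. Set $z=\omega g$. Until $\gamma$ is fixed, the constants do not depend on it.

Let $\beta_j=((2j+1)(2j+3))^{-1/2}$. Multiplication by $x$ is tridiagonal, with zero diagonal and off-diagonal entries $(j+1)\beta_j=\frac12+O(j^{-2})$. Integrating twice gives, for $j\ge3$,

$$u_j=\beta_{j-2}\beta_{j-1}g_{j-2}-(\beta_{j-1}^2+\beta_j^2)g_j+\beta_j\beta_{j+1}g_{j+2}.$$

For $j\ge m$, these coefficients agree with row $j$ of $-\Lambda(1-x^2)\Lambda$ up to $O(j^{-3})$. For $j<m$ we have $\omega_j=1$. Therefore

$$u=-\Lambda(1-x^2)\Lambda g+v,\qquad\|\omega v\|\le C\|u\|+Cn^{-3}\|z\|.$$

Since $x$ is tridiagonal, $\|\omega x\omega^{-1}-x\|\le C\gamma$ and $\|x\Lambda-\Lambda x\|\le Cn^{-2}$. Cauchy's integral formula for $q(x)$ turns these into $\|\omega q\omega^{-1}-q\|\le C\gamma n^2$ and $\|q\Lambda-\Lambda q\|\le C$. Consequently

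$$\|\omega qu+\Lambda q(1-x^2)\Lambda z\|\le C(\gamma+n^{-1})\|z\|+Cn^2\|u\|.\tag{7.2}$$

In particular, $\|\omega qu\|\le C\|z\|+Cn^2\|u\|$.

By (7.1), $g_j=-(qu)_j+e_j$ for $j<n-2$, and $g_j=-(1-\tau)(qu)_j$ otherwise. In both cases $|g_j|^2\le\operatorname{Re}\big[(e_j-(qu)_j)\bar g_j\big]$. Also $\|\omega e\|\le\epsilon_0\|\omega qu\|$, because $\omega$ takes its maximum on the range of $S$. Summing with the weights $\omega_j^2$ and using (7.2), we get

$$\|z\|^2\le\operatorname{Re}\langle q(1-x^2)\Lambda z,\Lambda z\rangle+C(\gamma+\epsilon_0+n^{-1})\|z\|^2+Cn^2\|u\|\|z\|.$$

The first term on the right is at most $(1-\delta)(n/m)^2\|z\|^2\le(1-\delta/2)\|z\|^2$. Fix $\gamma$ and $\epsilon_0$ small. Then $\|z\|\le Cn^2\|u\|$, and so

$$e^{\gamma(n-2-m)}\|S(qu)\|\le\|\omega qu\|\le Cn^2\|u\|.\qquad∎$$

**Lemma 7.2.** *Assume (A4) and fix $C_0,c>0$. All eigenvalues of (1.2) are real and simple, and at most $Cn^k$ of them satisfy $|\lambda|\le C_0n^2$. Suppose that $|\lambda|\le C_0n^2$ and*

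$$\|W_i(\lambda)u_i\|\le e^{-cn}\|u_i\|_{L^2},\qquad u_i\ne0,\qquad1\le i\le k.$$

*Then $\operatorname{dist}(\lambda,\Sigma)<e^{-cn/2}$ for large $n$.*

*Proof.* For functions with $\|u_i\|_{L^2}=1$, let $J(u)=[\int p_{is}|u_i|^2]$. Then $\det J(u)=\int\mathcal D\prod_i|u_i|^2\ne0$.

If the $u_i$ vanish at the endpoints and $\|u_i'\|\le Cn$, then $\prod_i|u_i|^2\le Cn^k$. As $\mathcal D$ is analytic and nonzero, the set $\{|\mathcal D|<\eta\}$ has measure $O(\eta^\alpha)$ for some $\alpha>0$. For such functions, therefore,

$$\|J(u)^{-1}\|\le n^C.\tag{7.3}$$

Write $q_i(\lambda)=f_i+\sum_s\lambda_sp_{is}$. Subtract from the given $u_i$ the linear interpolants of their boundary values, and renormalize. The residuals $r_i=u_i''+q_i(\lambda)u_i$ then have norm at most $Cn^2e^{-cn}$, and integration by parts gives $\|u_i'\|\le Cn$. It also gives

$$J(u)\operatorname{Im}\lambda=\big(\operatorname{Im}\langle r_i,u_i\rangle\big)_i.$$

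So $|\operatorname{Im}\lambda|\le n^Ce^{-cn}$. With $r_i=0$, the same identity shows that exact eigenvalues are real. They are simple because $J$ is nonsingular.

For real $\mu$, let $\nu_{i,j}(\mu)$ be the $j$th Dirichlet eigenvalue of $d^2/dt^2+q_i(\mu)$. It is simple and smooth in $\mu$. For fixed indices, $\nu=(\nu_{i,j_i})_i$ has Jacobian $J(\psi)$, where $\psi_i$ are the normalized eigenfunctions. Put $\mu^0=\operatorname{Re}\lambda$. By self-adjointness, we can choose the indices so that $|\nu(\mu^0)|\le n^Ce^{-cn}$.

Solve $\dot\mu=-J(\psi)^{-1}\nu(\mu^0)$ with $\mu(0)=\mu^0$. Along this path, $\nu(\mu(\tau))=(1-\tau)\nu(\mu^0)$. While $\tau\le1$ and $|\mu-\mu^0|\le1$, (7.3) bounds the speed by $n^Ce^{-cn}$. So the path reaches $\tau=1$ at an eigenvalue within $n^Ce^{-cn}$ of $\lambda$.

The count is the classical uniqueness argument for oscillation indices (see [1]). Suppose $\nu$ vanishes at $\mu\ne\mu'$. Rolle's theorem, applied to each component, gives a matrix of the form $J(u)$ that annihilates $\mu-\mu'$. This is impossible. So each index tuple gives at most one eigenvalue, and $|\mu|\le C_0n^2$ forces $j_i\le Cn$. ∎

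### 7.2 Matching up to the resolution limit

**Theorem 7.1.** *Let (1.2) satisfy (A1) and (A4). With exact data and trial spaces $\mathbb P_{n-1}$, apply Algorithm 6.1, or apply RMEPvTSVD under the hypotheses of Theorem 4.1(a). For each $\delta\in(0,1)$ there is $c>0$ such that, for large $n$, some exact eigenvalues can be matched one-to-one with some computed eigenvalues, counted with multiplicity, so that:*

(a) *every exact and every computed eigenvalue in $\mathcal R_n(\delta)$ is matched;*

(b) *matched eigenvalues differ by at most $e^{-cn}$.*

*Proof.* By (3.1) and (5.1), the projector $\widetilde R_n$ onto $Y_n$ along $U_n^\perp$ exists for large $n$, and $\|\widetilde R_n(I-P_{Y_n})\|\to0$. For each equation, with $q=q_i(\lambda)$, consider the homotopy

$$W(\lambda)u=\tau(I-\widetilde R_n)(qu,0,0),\qquad0\le\tau\le1.\tag{7.4}$$

In the unknown $(u'',u(a),u(b))$, its operator is the identity plus a compact operator. At $\tau=0$ it is the exact equation. At $\tau=1$ it forces $u\in\mathbb P_{n-1}$ and is equivalent to (2.2).

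We have

$$(I-\widetilde R_n)(qu,0,0)=(S(qu),0,0)-\widetilde R_n(S(qu),0,0),$$

and the last term lies in $Y_n$ and has norm $o(1)\|S(qu)\|$. So, after rescaling the interval, every solution of (7.4) satisfies (7.1). If $\lambda\in\mathcal R_n(\delta/2)$, Lemma 7.1 applies with $\delta/4$ in place of $\delta$. It shows that $\|W(\lambda)u\|$ is exponentially small relative to $\|u\|_{L^2}$. By Lemma 7.2, for every $\tau$, all eigenvalues of the system (7.4) in $\mathcal R_n(\delta/2)$ lie at distance less than $\rho_n=e^{-cn}$ from $\Sigma$.

Take the union of the open balls of radius $\rho_n$ about the points of $\Sigma$, and let $\Omega$ be a component that meets $\mathcal R_n(\delta)$. By the count in Lemma 7.2, $\operatorname{diam}\Omega\le Cn^k\rho_n$. Hence $\overline\Omega\subset\mathcal R_n(\delta/2)$, and the homotopy has no eigenvalue on $\partial\Omega$. By Lemma A.1, $\Omega$ contains equally many exact and computed eigenvalues. These components cover all eigenvalues of either kind in $\mathcal R_n(\delta)$. Match within each component and decrease $c$. ∎

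**Example 7.1.** The eigenvalues of (5.5) satisfy $\lambda-\mu=(i\pi/L)^2$ and $\lambda+\mu=(j\pi/L)^2$. For small $\delta$, they lie in $\mathcal R_n(\delta)$ exactly when $i,j\le\frac2\pi\sqrt{1-\delta}\,n$. So, for every $L$, Algorithm 6.1 computes at least $(1-\delta-o(1))\frac4{\pi^2}N$ eigenvalues with exponentially small errors.

For uniformly oscillatory equations, the constant $1$ in the resolution limit cannot be raised, in the sense that beyond it no polynomial has a small residual.

**Proposition 7.1.** *Let $q$ be real on $[-1,1]$ with $\|q\|_{C^1}\le C_0n^2$, $q\ge\delta n^2$ and $\max(1-x^2)q\ge(1+\delta)n^2$. For large $n$, every $u\in\mathbb P_{n-1}$ satisfies $\|u''+qu\|\ge cn\|u\|$.*

*Proof.* Otherwise there is a sequence along which $r=u''+qu$ has norm $o(n)\|u\|$ and $q/n^2\to q_\infty$ uniformly. Normalize $u$ so that $E=(|u'|^2+q|u|^2)/n^2$ has maximum $1$. Since $|E'|\le CE+2|r|\sqrt E/n$, Gronwall's inequality gives $E\ge c$. Pass to a weak limit $E_\infty\ge c$.

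The identity $(\operatorname{Re}u'\bar u)'=|u'|^2-q|u|^2+\operatorname{Re}r\bar u$ shows that $|u'|^2/n^2$ and $q|u|^2/n^2$ both converge weakly to $E_\infty/2$. Apply the inequality

$$\int(1-x^2)|v'|^2\le d(d+1)\int|v|^2,\qquad v\in\mathbb P_d,$$

to $v=\chi u$, where $\chi$ is a fixed real polynomial. In the limit,

$$\int\chi^2E_\infty\big(1-x^2-1/q_\infty\big)\le0.$$

As $\chi$ is arbitrary, $(1-x^2)q_\infty\le1$. This contradicts the hypothesis. ∎

## 8 Conclusions

Under (A1)–(A3), stable convergence of RMEPvTSVD is governed by a comparison between the smallest singular value $\kappa$ of the continuous problem and the size $h$ of the extra rows. The outcome depends on the units and on the length of the interval. It can be unfavorable for the simplest Sturm-Liouville problems, even with exact data. Balancing removes this dependence. Under (A4), with polynomial trial spaces, it also yields exponential accuracy throughout the resolved region.

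We have not decided the case $h=\kappa$, nor classified the behavior above the threshold for exact data beyond the examples of section 5. Problems with essential spectrum are outside the scope of these results.

## A Counting eigenvalues

Consider $k$ pencils of the form $T(\lambda)=I-\mathcal C(\lambda)$, with $\mathcal C$ compact and affine in $\lambda$. Let $\Omega\subset\mathbb C^k$ be bounded and open. Choose a finite-rank orthogonal projector $F$ with $\|(I-F)\mathcal C(\lambda)\|<1$ on $\overline\Omega$. In the block form defined by $F$, set

$$d(\lambda)=\det\big(T_{11}-T_{12}T_{22}^{-1}T_{21}\big).$$

This function is holomorphic near $\overline\Omega$ and vanishes exactly where $T$ is singular. By Schur's determinant formula, enlarging $F$ multiplies $d$ by a function without zeros. If $\mathcal C$ maps into a finite-dimensional space $V$, the choice $F=P_V$ gives $d=\det T|_V$.

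The *multiplicity* of an isolated eigenvalue is its multiplicity as a zero of $(d_1,\dots,d_k)$. For matrices this is the usual algebraic multiplicity. At a simple eigenvalue, $\nabla d_i$ is a nonzero multiple of $(\langle B_{is}x_i,z_i\rangle)_s$, so the multiplicity is one.

**Lemma A.1.** *If no eigenvalue lies on $\partial\Omega$, the total multiplicity in $\Omega$ is finite. It is unchanged by sufficiently small compact perturbations of the coefficients, and such perturbations keep $\partial\Omega$ free of eigenvalues. It is constant along any norm-continuous homotopy of such pencils that has no eigenvalue on $\partial\Omega$.*

*Proof.* The zeros of $(d_1,\dots,d_k)$ in $\Omega$ form a compact analytic set, which is finite. Their total multiplicity is the Brouwer degree of this map on $\Omega$ [6, Chapter 5]. The same projectors $F$ serve for all nearby pencils, and the $d_i$ depend continuously on the coefficients. The claims follow from the local constancy of the degree. ∎

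## References

[1] F. V. Atkinson and A. B. Mingarelli, *Multiparameter Eigenvalue Problems: Sturm-Liouville Theory*, CRC Press, Boca Raton, 2010.

[2] G. Boutry, M. Elad, G. H. Golub and P. Milanfar, The generalized eigenvalue problem for nonsquare pencils using a minimal perturbation approach, *SIAM J. Matrix Anal. Appl.*, **27** (2005), 582–601.

[3] K. J. Burns, I. Fontana, D. Lecoanet and G. M. Vasil, Characterization of the tau spectrum for eigenvalue problems, arXiv:2610.40307, 2026.

[4] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.*, **34** (1973), 251–270.

[5] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, New York, 1970.

[6] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*, Wiley, New York, 1978.

[7] S. Han, L.-H. Zhang and R.-C. Li, A minimal perturbation approach for the rectangular multiparameter eigenvalue problem, arXiv:2508.05948, 2025.

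[8] B. Hashemi and Y. Nakatsukasa, Least-squares spectral methods for ODE eigenvalue problems, *SIAM J. Sci. Comput.*, **44** (2022), A3244–A3264; arXiv:2109.05384.

[9] B. Hashemi, Y. Nakatsukasa and L. N. Trefethen, Rectangular eigenvalue problems, *Adv. Comput. Math.*, **48** (2022), article 80.

[10] S. Ito and K. Murota, An algorithm for the generalized eigenvalue problem for nonsquare matrix pencils by minimal perturbation approach, *SIAM J. Matrix Anal. Appl.*, **37** (2016), 409–419.

[11] M. A. Krasnosel'skii, G. M. Vainikko, P. P. Zabreiko, Ya. B. Rutitskii and V. Ya. Stetsenko, *Approximate Solution of Operator Equations*, Wolters-Noordhoff, Groningen, 1972.

[12] D. Lemonnier and P. Van Dooren, Balancing regular matrix pencils, *SIAM J. Matrix Anal. Appl.*, **28** (2006), 253–263.

[13] J. E. Osborn, Spectral approximation for compact operators, *Math. Comp.*, **29** (1975), 712–725.

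[14] G. Szegő, *Orthogonal Polynomials*, 4th edition, Amer. Math. Soc., Providence, 1975.

[15] P.-Å. Wedin, Perturbation bounds in connection with singular value decomposition, *BIT*, **12** (1972), 99–111.

[16] J. A. C. Weideman and L. N. Trefethen, The eigenvalues of second-order spectral differentiation matrices, *SIAM J. Numer. Anal.*, **25** (1988), 1279–1298.

[17] Z. Zhang, How many numerical eigenvalues can we trust?, *J. Sci. Comput.*, **65** (2015), 455–466.
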